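# Constant-Factor Optimal Probabilistic Scheduling for Erasure-coded Storage with Given Node Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under probabilistic scheduling, each request to an erasure-coded store reads $k$ randomly drawn nodes. The standard latency bounds see the drawing rule only through the probability $\pi_j$ that node $j$ is read. Yet two rules with the same $\pi$ can differ in mean latency by a factor approaching $k$. This paper asks which rule is best. We assume Poisson requests, first-come-first-served nodes, and independent service times with arbitrary node-dependent distributions of finite variance. We give a lower bound on latency in terms of single-server queues. It determines the mean response time of the classical fork-join queue within a factor of 600, for any number of servers and any stable load. Then, for a common read size $k$ and any given stable $\pi$, we round a linear program to a rule whose true mean latency is within an absolute constant of the best rule with that $\pi$. The rule uses few distinct node sets. When placement is free, it needs a total number of redundant chunks that is bounded independently of the number of files.

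## I. Introduction

### A. Motivation

A file stored with an $(n,k)$ MDS code can be recovered from any $k$ of its $n$ chunks. Xiang, Lan, Aggarwal and Chen [1] proposed to serve each request from a random $k$-set $A$ of nodes, drawn from a fixed distribution $P$. They showed that every vector $\pi\in[0,1]^m$ with sum $k$ arises as $\pi_j=P(j\in A)$. They then bounded latency in terms of $\pi$ and optimized the bound. The step from $\pi$ back to $P$ is an existence theorem, and the bound is the same for every choice of $P$.

The true latency is not the same. Take $k$ slow nodes with service time 1 and $\pi_j=\epsilon=1/k^2$, and $k$ very fast nodes with $\pi_j=1-\epsilon$, in light traffic. Reading all the slow nodes together gives mean latency about $\epsilon$. Systematic sampling [2], with the nodes sorted by speed, reads them one at a time and gives about $k\epsilon$.

There is also a second effect, which persists on identical nodes. Nodes that are often read together see the same bursts of arrivals, so their queues are long at the same times. This can save a factor of order $\ln k$.

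A good scheduler must therefore group nodes with similar delays and also synchronize their arrivals, while meeting every $\pi_j$ exactly. We show that all three demands can be met at the cost of an absolute constant.

### B. Related Work

**Bounds from marginals.** The bound of [1] starts from the order-statistic inequality
$$\mathbb E\max_j Q_j\le z+\sum_j\mathbb E(Q_j-z)^+$$
(see [3]). Later refinements are surveyed in [4]. For identical nodes and uniformly random sets, Wang et al. [5] proved that independent queues give an upper bound, and that this bound is asymptotically exact when $k=o(m^{1/4})$. Corollary 1 shows that any upper bound depending only on $\pi$ can exceed the best latency by a factor of order $\ln k$, even on identical nodes.

**Fork-join queue analysis.** Baccelli, Makowski and Shwartz [6] bounded the fork-join queue from above by independent queues, and from below by making arrivals deterministic. Both bounds can be off by unbounded factors, already for deterministic service. Our lower bound starts from their use of Jensen's inequality and recovers the arrival fluctuations that it discards. Schol, Vlasiou and Zwart [7] found the asymptotics of the longest wait as the number of servers grows. We know of no earlier estimate that is tight up to a constant uniformly over the number of servers, the load and the service distributions.

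**Choice of node sets.** Li and Xu [8] compared parallel queues with correlated arrivals by stochastic orders. Group-based, uniform and block-design selection have been compared for replicated tasks, where the first copy to finish suffices [9], [10]. These works do not give an approximation guarantee against all distributions with prescribed marginals.

### C. Our Contributions

Under the model of Section II we prove the following.

1. An expression $\Phi(A)$, built from single-server queues, bounds from below, up to a constant, the latency of reading $A$ under every probabilistic scheduler. For the classical fork-join queue it is tight up to a constant (Theorem 1).
2. For a common $k$ and given $\pi$, a linear program determines the optimal latency up to an absolute constant. An explicit scheduler attains this order (Theorem 2).
3. On identical, equally loaded nodes, reading $k$ cyclically consecutive nodes is optimal up to a constant. For unbounded service times with all exponential moments, it is asymptotically optimal as $k\to\infty$ (Corollary 1).

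The comparison is always with probabilistic schedulers that have the same $\pi$. The constants are large, and we have not optimized them.

## II. System Model

There are $m$ nodes, each serving its own queue in order of arrival. Service times at node $j$ are i.i.d. copies of $X_j\ge0$, with mean $1/\mu_j>0$ and finite variance. They are independent across nodes and of the arrivals.

Requests arrive as a Poisson process of rate $\lambda$. Each draws a set $A$ independently from a distribution $P$ and sends one chunk request to every node of $A$. It is complete when all of them have been served. This includes the multi-file model of [1], where $P$ is the mixture of the files' distributions. We assume that $\pi_j=P(j\in A)>0$ and $\Lambda_j=\lambda\pi_j<\mu_j$ for every $j$.

Tag a request that arrives in steady state. Let $\tau_{j,n}$ be the time since the $n$th previous arrival at node $j$, with $\tau_{j,0}=0$. Let $X_{j,n}$ be the service time of that arrival, where $X_{j,0}$ belongs to the tagged request. The delay at node $j$ is
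$$Q_j=\max_{n\ge0}\,(a_{j,n}-\tau_{j,n}),\qquad a_{j,n}=X_{j,0}+\dots+X_{j,n}.$$
Its mean $q_j$ is given by the Pollaczek–Khinchin formula. The tagged set is independent of the past, so the mean latency is
$$T(P)=\sum_A P(A)F(A),\qquad F(A)=\mathbb E\max_{j\in A}Q_j .$$
Note that $F$ itself depends on $P$.

**Definition 1.** A *design* for $\pi$ is a distribution $P$ on $k$-sets with marginals $\pi$. We write $T^*(\pi)$ for the infimum of $T(P)$ over these designs.

A design can be used for one file stored on all $m$ nodes. It can also be used for many files with a common $k$ and free placement (Corollary 2). Every design satisfies $\frac1k\sum_j\pi_jq_j\le T(P)\le\sum_j\pi_jq_j$, so the factor $k$ in Section I-A is the largest possible.

## III. Latency Bounds: Clipped Arrivals

### A. Separating arrival bursts from service

For a *budget* $z>0$, put $b_j(z)=1/(\Lambda_j+1/z)$. This is the spacing of a regular stream that has one extra arrival every $z$ time units. Define
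$$\hat Q_j(z)=\max_{n\ge0}\big(a_{j,n}-\max\{\tau_{j,n},\,nb_j(z)\}\big),\qquad R_j(z)=\max_{n\ge0}\big(nb_j(z)-\tau_{j,n}\big).$$
Thus $\hat Q_j$ is the delay after bursts have been clipped, and $R_j$ measures the clipping. We have $Q_j\le \hat Q_j(z)+R_j(z)$. Hence, for any budgets $z_j$,
$$\max_{j\in A}Q_j\le\max_{j\in A}\big(z_j+R_j(z_j)\big)+\sum_{j\in A}\big(\hat Q_j(z_j)-z_j\big)^+. \tag{1}$$

With $b=b_j(z)$, the sequence $e^{(nb-\tau_{j,n})/z}$ is a supermartingale, because $e^{b/z}(1-b/z)\le1$. Therefore
$$\Pr(R_j(z)>x)\le e^{-x/z}. \tag{2}$$

Now set
$$h_j(z)=\mathbb E\big(\hat Q_j(z)-z\big)^+,\qquad \Phi(A)=\inf_{z>0}\Big\{z+\sum_{j\in A}h_j(z)\Big\}.$$
The function $h_j$ is nonincreasing and depends only on $\Lambda_j$ and the law of $X_j$. Without the clipping, $\Phi$ would be the order-statistic bound from which [1] starts. With it, $\Phi$ becomes a lower bound, up to a constant.

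### B. Latency analysis and lower bound

Let $Y_j=\mathbb E[Q_j\mid X_{j,0},X_{j,1},\dots]$ be the delay averaged over the arrivals only. The $Y_j$ are independent under every scheduler. The next lemma shows that they control the clipped delays.

**Lemma 1.** If $y\ge2q_j$, then $h_j(100y)\le50\,\mathbb E(Y_j-y)^+$.

**Theorem 1.** For every probabilistic scheduler and every nonempty set $A$,
$$\sum_{j\in A}h_j\big(200F(A)\big)\le100F(A), \tag{3}$$
and
$$\Phi(A)/300\le F(A)\le(2+\ln|A|)\,\Phi(A).$$
If every request reads either all of $A$ or none of it, as in the classical fork-join queue, then $F(A)\le2\Phi(A)$.

The proofs are in Appendices A and B.

## IV. Application: Choosing the Scheduler

### A. Formulating the optimization

Fix $k$ and $\pi$. We let different requests use different budgets. Let $Z$ be the set of powers of two in $[200\min_jq_j,\ 400k\max_jq_j]$. The variable $p_z$ is the fraction of requests with budget $z$, and $x_{j,z}$ is the fraction that have budget $z$ and read node $j$.

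**Problem LP:**
$$\begin{aligned}\Psi(\pi)=\min\ &\sum_{z\in Z}\Big(zp_z+\sum_jx_{j,z}h_j(z)\Big)\\ \text{s.t. }\ &\sum_zp_z=1,\quad 0\le x_{j,z}\le p_z,\quad\sum_jx_{j,z}=kp_z,\quad\sum_zx_{j,z}=\pi_j .\end{aligned}$$

**Theorem 2.** There is an absolute constant $C$ such that, for all $m,k,\lambda,\pi$ and service distributions as in Section II, the algorithm of Section IV-C produces a design $\hat P$ for $\pi$ with
$$\Psi(\pi)/500\le T^*(\pi)\le T(\hat P)\le C\,\Psi(\pi).$$
The design uses $O\big(m(m+\log(1/\pi_{\min}))\big)$ sets, where $\pi_{\min}=\min_j\pi_j$. Given the numbers $h_j(z)$ for $z\in Z$, it is computed in polynomial time.

Problem LP ignores how arrivals are shared among nodes, so an arbitrary rounding can lose the logarithm in Theorem 1. The rest of this section removes that loss.

### B. Constructing a synchronized design

Give each request an independent uniform *mark* $(u,v)\in[0,1)^2$. Let it read node $j$ when its mark lies in a set $I_j$ of area $\pi_j$. An *arc* is an interval of the circle $[0,1)$, possibly empty or full. Nodes whose sets are simple and close together share their bursts, as follows.

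**Lemma 2.** Let an interval $D$ be partitioned into finitely many intervals $D_0,D_1,\dots$ with $|D_i|\le2^{-i}|D|$. Let $G$ be a set of nodes such that each $j\in G$ has $\pi_j\ge|D|/8$ and $I_j=\bigcup_iD_i\times\Gamma_{j,i}$ for some arcs $\Gamma_{j,i}$. Then, for an absolute constant $C_0$ and all $z>0$,
$$\mathbb E\max_{j\in G}R_j(z)\le C_0z .$$

We want to arrange nearly all nodes into such groups, with the intervals $D$ overlapping little. It helps to think of $u$ as time on $k$ machines, and of node $j$ as a job of length, or *mass*, $\pi_j$.

Lay out an optimal solution of Problem LP along $[0,1)$. Give each budget $z$ an interval of length $p_z$, in decreasing order of $z$. This produces a nonincreasing step function $z(u)$ and rates $x_j(u)=x_{j,z}/p_z\in[0,1]$. They satisfy $\sum_jx_j(u)=k$, $\int_0^1x_j=\pi_j$ and
$$\Psi(\pi)=\int_0^1z(u)\,du+\sum_j\int_0^1x_j(u)h_j(z(u))\,du. \tag{4}$$

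Call $1,\frac12,\frac14,\dots$ the *dyadic* numbers. The first step gives each node a deadline.

**Lemma 3.** There are dyadic numbers $t_j\ge\pi_j$ such that
$$\sum_j\pi_jh_j\big(z(t_j/4)\big)\le2\sum_j\int_0^1x_j(u)h_j(z(u))\,du, \tag{5}$$
and such that, for each dyadic $t\le\frac12$, the set $B_t=\{j:4t_j\le t\}$ satisfies
$$\sum_{j\notin B_t}\min(\pi_j,1-t)\ge k(1-t). \tag{6}$$

Condition (6) says that the nodes outside $B_t$ can fill $[t,1)$ on their own.

Let $w_0$ be the largest dyadic number not exceeding $\pi_{\min}$. The *windows* are $[0,w_0)$ and the intervals $[w/2,w)$ for dyadic $w>w_0$. The second step distributes the masses over the windows.

**Lemma 4.** The masses $\pi_j$ can be divided among the windows so that each window $J$ receives $k|J|$ in total, and at most $|J|$ from each node. Moreover, let the *level* $w_j$ be the right endpoint of the rightmost window used by node $j$. Then:

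- (a) $w_j\le4t_j$ for every $j$.
- (b) For each $w$, all but at most one of the nodes with $w_j=w$ and $\pi_j\le w/4$ put their whole mass in $[w/2,w)$.

Call node $j$ *wide* if $\pi_j>w_j/4$. Call the nodes in (b) that use a single window *confined*, and call the remaining nodes *exceptional*. The third step concentrates the confined nodes inside their window.

**Lemma 5.** Let $J\subseteq[0,1)$ be an interval, and consider a set of nodes with $\pi_j\le|J|$. They can be given subintervals $H_j\subseteq J$ with $|H_j|\ge\pi_j$, any two of which are nested or disjoint, such that:

- (a) $\sum_j(\pi_j/|H_j|)\mathbf 1_{H_j}$ is constant on $J$.
- (b) After nodes of total mass at most $|J|$ are set aside, the others have $\pi_j>|H_j|/8$, and their distinct intervals have total length at most $17|J|$.

The nodes set aside are also declared exceptional. For each of the others, we call $H_j$ its *home*.

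### C. Algorithm and performance analysis

> **Algorithm**
>
> 1. Solve Problem LP, and apply Lemmas 3 and 4.
> 2. In each window $J$, apply Lemma 5 to the confined nodes, and give each of them rate $\pi_j/|H_j|$ on $H_j$. Spread the mass of every other node in $J$ uniformly over $J$. Call the resulting rates $\hat x_j(u)$.
> 3. For a request with mark $(u,v)$, list the wide nodes first. Then list the nodes whose homes contain $u$, from the largest home to the smallest. List the exceptional nodes last. Break ties by index.
> 4. In this order, lay intervals of lengths $\hat x_j(u)$ end to end on $[0,k)$. Read the nodes whose intervals contain $v,v+1,\dots,v+k-1$.

Step 4 is Madow's systematic sampling [2]. The rates lie in $[0,1]$, sum to $k$ at every $u$, and integrate to $\pi_j$. So each request reads exactly $k$ nodes, and the marginals are exactly $\pi$.

The order in Step 3 prevents nodes with short homes from disturbing the sets $I_j$ of nodes with long ones. Lemma 2 then applies to the wide nodes of each level and to the nodes of each home. Appendices C–G give the proofs.

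## V. Evaluation

**Identical nodes.** Suppose that all nodes have the same service law $X$ and $\pi_j=k/m$. Write $\Lambda$ and $\mu$ for the common rates, and $\Phi_k$ for $\Phi(A)$ when $|A|=k$. The *cyclic* design $P_{\rm cyc}$ reads $\{i,\dots,i+k-1\}$ modulo $m$, with $i$ uniform. The *uniform* design $P_{\rm unif}$ reads a uniformly random $k$-set.

**Corollary 1.**

- (a) Every design has $\Phi_k/300\le T(P)\le(2+\ln k)\Phi_k$, and $T(P_{\rm cyc})\le(1+C_0)\Phi_k$.
- (b) For deterministic service and each $k$, we have $T(P_{\rm unif})/T(P_{\rm cyc})\ge c\ln k$ when $\Lambda/\mu$ is close enough to 1 and $m$ is then large enough. Here $c>0$ is absolute.
- (c) Fix $\Lambda$ and $X$, with $\mathbb Ee^{\theta X}<\infty$ for all $\theta$ and $\Pr(X>1/\Lambda)>0$. Let $\theta_D,\theta_M>0$ solve $\mathbb Ee^{\theta_DX}=e^{\theta_D/\Lambda}$ and $\mathbb Ee^{\theta_MX}=1+\theta_M/\Lambda$. As $k\to\infty$,
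$$T^*(\pi)\sim T(P_{\rm cyc})\sim\frac{\ln k}{\theta_D}\quad\text{uniformly in }m\ge k,\qquad \lim_{m\to\infty}T(P_{\rm unif})\sim\frac{\ln k}{\theta_M}.$$

The rate $\ln k/\theta_D$ is the one found in [7] for the classical fork-join queue.

The standard heavy-traffic expansions give $\theta_D/\theta_M\to1+(\mathbb EX)^2/\operatorname{Var}X$ as $\Lambda\uparrow\mu$. The service times measured in [1] have mean 13.9 s and standard deviation 4.3 s, for which this ratio is about 11. This is a limit for large systems, and not a prediction for their 12-node testbed.

**Storage cost.** Near-optimal latency requires little redundancy.

**Corollary 2.** Consider $r$ files with a common $k$, arbitrary positive request rates and free placement. A design that uses $s$ sets can be realized with at most $rk+k(s-1)$ stored chunks. The cyclic design can be realized with at most $rk+m-1$.

Any scheme stores at least $rk$ chunks. Any probabilistic scheduler for these files with node loads $\lambda\pi_j$ has mean latency at least $T^*(\pi)$. So $\hat P$ is within a constant of the optimal latency at these loads, with an additive storage overhead bounded independently of $r$. Parity chunks kept for durability can be added without being read.

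## VI. Conclusions

Access probabilities determine the latency of probabilistic scheduling only up to a factor of $k$. For given access probabilities and a common $k$, we have determined the best latency up to an absolute constant and constructed a scheduler that attains it. The lower bound also covers files with different $k_i$ or prescribed placements, but the construction does not. Extending it to those cases, and optimizing efficiently over $\pi$ itself, are left open.

## Appendix

### A. Proof of Lemma 1

Drop the index $j$, and scale time so that $\Lambda=1$. Put
$$\rho=\mathbb EX,\quad\sigma^2=\operatorname{Var}X,\quad\eta=\mathbb E(Y-y)^+,\quad z=100y,\quad b=\frac z{1+z}.$$
Since $y\ge2q=2\rho+(\sigma^2+\rho^2)/(1-\rho)$, we have $y\ge2\rho$ and $y(1-\rho)\ge\sigma^2+\rho$. Hence
$$(1+y)(1-\rho)\ge1+\sigma^2. \tag{7}$$

*Step 1: one block of service times.* Let $S=\max_n(a_n-n)$. Jensen's inequality gives $S\le Y$, so $\Pr(S\le y)\ge\frac12$. For an integer $N\ge1$, put
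$$K=\max_{0\le n<N}(a_n-n),\qquad B=a_{N-1}-N\le K,\qquad\Delta=-\mathbb EB=N(1-\rho).$$
Then $S=\max(K,B+S')$, where $S'$ is a copy of $S$ independent of $(K,B)$. For $x\ge y$,
$$(S-x)^+\ge(K-x)^+\mathbf 1_{\{S'\le x\}}+(B+S'-x)\mathbf 1_{\{S'>x\}}.$$
Take expectations and cancel $\mathbb E(S-x)^+$. This gives $\mathbb E(K-x)^+\le2\Delta\Pr(S>x)$; a similar argument is used for maxima of random walks in [11]. Integrating over $x\ge y$ gives the second inequality below. The first follows from $K\le Y$.
$$\mathbb E(K-y)^+\le\eta,\qquad\mathbb E\big[((K-y)^+)^2\big]\le4\Delta\eta. \tag{8}$$

*Step 2: the case $y\le\frac14$.* Take $N=1$, so that $K=X_0$ and $\Delta\le1$. Here $b\ge4y/(1+4y)\ge2y$, so $\max(\tau_n,nb)\ge\tau_n/2+ny$. With $\zeta_l=(X_l-y)^+$, this yields
$$\hat Q(z)-y\le\max_n(\zeta_0+\dots+\zeta_n-\tau_n/2).$$
The right side is the delay in an M/G/1 queue with arrival rate 2 and load $2\mathbb E\zeta\le2\rho\le\frac14$. By (8), its mean is at most $\mathbb E\zeta+\frac43\mathbb E\zeta^2\le7\eta$. So $h(z)\le7\eta$.

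*Step 3: the case $y>\frac14$, choice of block.* Take $N=\lceil81y^2\rceil\le97y^2$. By (7) and $1+y\le5y$, we have $\Delta\ge16y(1+\sigma^2)$.

Since $\tau_N$ is a sum of $N$ unit exponentials, Stirling's bound gives
$$\mathbb E(N-\tau_N)^+=\frac{N^{N+1}e^{-N}}{N!}\ge\frac{\sqrt N}e\ge3y.$$
Also $Q\ge(a_{N-1}-\tau_N)^+=(B+N-\tau_N)^+$. Averaging over the arrivals shows that $Y\ge2y$ whenever $B>-y$. Consequently
$$\Pr(B>-y)\le\eta/y. \tag{9}$$

*Step 4: a random walk over blocks.* Cut the service sequence into blocks of length $N$. They give i.i.d. copies $(K_i,B_i)$, $i\ge1$, of $(K,B)$. Let $\varepsilon=1-b$, so that $\varepsilon N\le y$. Define
$$\xi_i=B_i+\varepsilon N,\qquad W_i=\xi_1+\dots+\xi_i,\qquad\zeta_i=(K_i-y)^++2y\mathbf 1_{\{B_i>-y\}},$$
with $W_0=0$. Then $\xi_i\le\zeta_i$. The drift $\delta=-\mathbb E\xi\ge\Delta-y$ satisfies $\delta\ge\frac{15}{16}\Delta$ and $\delta\ge15y(1+\sigma^2)$. Therefore
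$$\operatorname{Var}\xi=N\sigma^2\le\tfrac{97}4y^2(1+\sigma^2)^2\le\delta^2/8 .$$
By (8) and (9),
$$\mathbb E\zeta\le3\eta,\qquad\mathbb E\zeta^2\le8(\Delta+y)\eta\le9.5\,\delta\eta. \tag{10}$$

For $iN\le n<(i+1)N$, we have $a_n-nb\le W_i+K_{i+1}+y$. Hence
$$(\hat Q(z)-z)^+\le\sup_{i\ge0}(W_i+\zeta_{i+1})\le\sup_{i\ge0}W_i+\sum_{i\ge0}\zeta_{i+1}\mathbf 1_{\{W_i>-\zeta_{i+1}\}}.$$
Let $U(x)=\sum_{i\ge0}\Pr(W_i>-x)$. The last sum has mean $\mathbb E[\zeta U(\zeta)]$.

We use two classical facts about a random walk $W$ with drift $-d<0$ and step variance $s^2$ [12]. They are Spitzer's identity and Kingman's bound:
$$\mathbb E\sup_{i\ge0}W_i=\sum_{i\ge1}\frac{\mathbb EW_i^+}i\le\frac{s^2}{2d}. \tag{11}$$
By exchangeability,
$$\mathbb EW_i^+/i=\mathbb E[\xi_i;W_i>0]\le\mathbb E[\zeta_i;W_{i-1}>-\zeta_i].$$
So $\mathbb E\sup_iW_i\le\mathbb E[\zeta U(\zeta)]$, and $h(z)\le2\mathbb E[\zeta U(\zeta)]$.

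It remains to bound $U$. Let $x>0$ and $i\ge2x/\delta$. If $W_i>-x$, then $W_i+3\delta i/4>\delta i/4$. Apply Markov's inequality, and then (11) to the walk $W_i+3\delta i/4$. These terms contribute at most $(4/\delta)\cdot2\operatorname{Var}\xi/\delta\le1$ to $U(x)$. Thus $U(x)\le2+2x/\delta$. By (10), $h(z)\le2(6\eta+19\eta)=50\eta$. ∎

### B. Proof of Theorem 1

Put $F=F(A)$ and $y=2F$, so that $y\ge2q_j$ for all $j\in A$. Conditioning on all service times gives $\mathbb E\max_{j\in A}Y_j\le F$. Hence $\Pr(\max_{j\in A}Y_j\le y)\ge\frac12$. By the independence of the $Y_j$,
$$F\ge\sum_{j\in A}\mathbb E\big[(Y_j-y)^+;\ Y_l\le y\text{ for all }l\in A\setminus\{j\}\big]\ge\frac12\sum_{j\in A}\mathbb E(Y_j-y)^+.$$
Lemma 1 now gives (3). Taking $z=200F$ shows that $\Phi(A)\le300F$.

For the upper bounds, use (1) with a common budget $z$. By (2) and a union bound, $\mathbb E\max_{j\in A}R_j(z)\le z(1+\ln|A|)$. If the nodes of $A$ have the same arrivals, then the $R_j(z)$ coincide, and this mean is at most $z$. ∎

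### C. Proof of Lemma 2

For a set $E$ of marks, let $M(E,t)$ be the number of requests in the last $t$ time units with mark in $E$, minus its mean $\lambda|E|t$. Since $1/b_j(z)=\Lambda_j+1/z$,
$$R_j(z)=b_j(z)\sup_{t\ge0}\big(M(I_j,t)-t/z\big). \tag{12}$$

Put $\gamma_i=2^{-i/2}/(12z)$ and $r_i=\lambda|D_i|/\gamma_i$, and define
$$V_i(v)=\sup_{t\ge0}\big(|M(D_i\times[0,v),t)|-\gamma_it\big).$$
For each $t$, the count $M(D_i\times[0,v),t)$ is a martingale in $v$, with respect to one common filtration. So $V_i$ is a nonnegative submartingale.

We bound $V_i(1)$ by treating the two signs separately.

- The supremum of $M-\gamma_it$ is an M/D/1 waiting time with unit service and load $r_i/(1+r_i)$. Its second moment is $r_i^2/2+r_i/3$.
- For the other sign, $\exp(2(-M-\gamma_it)/r_i)$ is a supermartingale, because $e^{-\theta}-1+\theta\le\theta^2/2$. So the supremum of $-M-\gamma_it$ has second moment at most $r_i^2/2$.

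Let $V_i^*$ be the maximum of $V_i(v)$ over $v=1$ and the finitely many endpoints of the arcs. Doob's $L^2$ inequality gives $\mathbb EV_i^*\le2(r_i+\sqrt{r_i})$.

The indicator of an arc is a signed sum of at most three indicators of intervals $[0,v)$. Also $3\sum_i\gamma_i\le1/z$. Hence, for every $j\in G$, the supremum in (12) is at most $3\sum_iV_i^*$.

Finally, with $s=\lambda|D|z$, we have $r_i\le12s\,2^{-i/2}$ and $b_j(z)\le z/(1+s/8)$. Therefore
$$\mathbb E\max_{j\in G}R_j(z)\le\frac{6z}{1+s/8}\sum_{i\ge0}\big(12s\,2^{-i/2}+\sqrt{12s}\,2^{-i/4}\big)\le C_0z.\qquad∎$$

### D. Proof of Lemma 3

Let $U_j$ have density $x_j/\pi_j$. Let $\tilde t_j$ be the least dyadic number that is at least $\max(U_j,\pi_j)$. Then $\tilde t_j/4\le\max(U_j,\pi_j/2)$.

The function $g_j(u)=h_j(z(u))$ is nondecreasing, and $\Pr(U_j<\pi_j/2)\le\frac12$. So $\mathbb Eg_j(\tilde t_j/4)\le2\mathbb Eg_j(U_j)$. That is, (5) holds in expectation for the $\tilde t_j$.

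We round by the method of Shmoys and Tardos [13]. For each dyadic $t$, pour the positive probabilities $\Pr(\tilde t_j=t)$ into slots of size one, in decreasing order of $\pi_j$. This is a fractional matching of all nodes into slots. Hence there is an integral matching, on the same edges, whose cost $\sum_j\pi_jg_j(t_j/4)$ is no larger. This proves (5).

The node matched to the first slot of $t$ has mass at most $t$. The node matched to any later slot has mass at most the average mass in the preceding slot. So
$$\sum_{j:\,t_j=t}\pi_j\le t+\sum_j\pi_j\Pr(\tilde t_j=t).$$

Now fix a dyadic $t\le\frac12$, and put $s=t/4$. Summing over the dyadic numbers up to $s$ gives
$$\pi(B_t)\le2s+\sum_{j:\,\pi_j\le s}\int_0^sx_j\le2s+ks-\sum_j(\pi_j-1+s)^+ .$$
The last step holds because $\int_0^sx_j\ge(\pi_j-1+s)^+$, and this lower bound vanishes when $\pi_j\le s$.

If at least $k$ nodes have $\pi_j\ge1-t$, then (6) holds, since these nodes are not in $B_t$. Otherwise, replacing $s$ by $t$ raises the last sum by at most $3s(k-1)$. Hence
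$$\pi(B_t)+\sum_j(\pi_j-1+t)^+\le2s+ks+3s(k-1)\le kt.$$
Since $\sum_j\pi_j=k$, this is (6). ∎

### E. Proof of Lemma 4

We fill the windows from right to left. When $[0,w)$ remains, the residual masses $r_j$ will satisfy $0\le r_j\le w$ and $\sum_jr_j=kw$. For every dyadic $t\le w/2$, they will also satisfy
$$r_j=\pi_j\ \text{ for }j\in B_t,\qquad\sum_{j\notin B_t}\min(r_j,w-t)\ge k(w-t). \tag{13}$$
By (6), this holds for $w=1$ with $r_j=\pi_j$. At $w=w_0$, all residual masses go to the last window.

Let $w>w_0$. We choose new residuals $r_j'$ and put $r_j-r'_j$ in $[w/2,w)$. Start with $r_j'=r_j$ for $j\in B_{w/2}$, and $r_j'=(r_j-w/2)^+$ for the other nodes. By (13) with $t=w/2$, the sum of these values is at most $kw/2$. Raise them continuously in two phases, stopping as soon as the sum equals $kw/2$.

1. One node at a time, raise $r_j'$ to $\min(r_j,w/4)$ if it is smaller.
2. Let $\theta$ increase from $w/4$ to $w/2$, raising each $r_j'$ to $\min(r_j,\theta)$ if it is smaller.

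The process does stop, since $\sum_j\min(r_j,w/2)\ge kw/2$. Both $r_j'$ and $r_j-r_j'$ lie in $[0,w/2]$, and $r_j'=\pi_j$ on $B_{w/2}$.

To check the inequality in (13) for $r'$, fix a dyadic $t\le w/4$ and put $a=w/2-t\ge w/4$.

Suppose first that phase 2 reached $\theta=a$. Then
$$\min(r_j',a)=\min(r_j,a)\ge\frac a{w-t}\min(r_j,w-t).$$
Summing over $j\notin B_t$ gives at least $ka$.

Otherwise no coordinate was raised above $a$. Nodes of $B_{w/2}$ have $r_j\le w/8<a$. So $(r_j'-a)^+=(r_j-w+t)^+$ for every $j$, and
$$\sum_{j\notin B_t}\min(r_j',a)=\sum_{j\notin B_t}\min(r_j,w-t)-\frac{kw}2\ge ka.$$
This completes the induction.

For (a), a node with $4t_j\le w/2$ puts nothing in $[w/2,w)$, and $w_0\le\pi_j\le t_j$.

For (b), a node of level $w$ with $\pi_j\le w/4$ has $w>w_0$ and $r_j=\pi_j$, and it starts with $r_j'=0$. Phase 1 was not completed for it, since otherwise it would put nothing in $[w/2,w)$. So it keeps $r'_j=0$, unless it is the one node at which phase 1 was interrupted. ∎

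### F. Proof of Lemma 5

Sort the nodes by increasing mass. We recursively process pairs consisting of an interval $D$ and a segment of this list, all of whose masses are at most $|D|$. The first pair is $J$ with the whole list.

Let $\kappa$ be the dyadic number in $(|D|/8,|D|/4]$. The nodes of the segment with $\pi_j>\kappa$ receive $H_j=D$. Let the remaining nodes have total mass $M$.

- If $M\le|D|$, set these nodes aside, give them $H_j=D$, and stop.
- If $M>|D|$, each of them has mass at most $M/4$. Cut them into two consecutive segments with masses in $[M/4,3M/4]$, and cut $D$ in the same proportion. Both parts have length at least $|D|/4\ge\kappa$, so we may recurse on them.

The recursion ends because the segments shrink. Both parts of a cut have mass per unit length $M/|D|$, which gives (a) by induction.

The leaves of the recursion are disjoint. So the mass set aside is at most $|J|$, and the homes that are leaves have total length at most $|J|$.

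Consider a home that is not a leaf. Its segment has masses on both sides of its threshold $\kappa$. It therefore contains the last node of the whole list with mass at most $\kappa$. So, for a fixed $\kappa$, all such homes lie on one branch of the recursion. Their lengths are below $8\kappa$ and shrink by a factor of at most $3/4$ at each step, so they sum to at most $32\kappa$. Summing over dyadic $\kappa\le|J|/4$ gives at most $16|J|$. ∎

### G. Proof of Theorem 2

*Lower bound.* Given a design $P$, let $z_A$ be the least power of two that is at least $200F(A)$. It lies in $Z$, since $\min_jq_j\le F(A)\le k\max_jq_j$. The values
$$p_z=P(z_A=z),\qquad x_{j,z}=P(z_A=z,\ j\in A)$$
are feasible for Problem LP. By (3), their cost is at most $400T(P)+100T(P)$.

*Upper bound.* At a given $u$, the values of $v$ that select node $j$ form an arc. This arc is determined by $\hat x_j(u)$ and the rates listed before it in Step 3.

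For a wide node, these rates are constant on each window. So the wide nodes of level $w$ satisfy Lemma 2 with $D=[0,w)$, partitioned into its windows from right to left.

A node with home $H$ is preceded only by wide nodes and by nodes whose homes contain $H$. All their rates are constant on $H$. So the nodes with home $H$ satisfy Lemma 2 with $D=D_0=H$.

Give node $j$ the budget $z_j=z(w_j/16)$. This is constant within each of these groups. We apply (1) and bound its first term by a sum over the groups and the exceptional nodes. A group contributes only when the tagged $u$ lies in its interval $D$, and the tagged mark is independent of the past.

At level $w$, the intervals of the groups have total length at most $w+17w/2$. The exceptional nodes have total mass at most $w/4+w/2$. Lemma 2 and (2) therefore give
$$T(\hat P)\le\Big(\tfrac{19}2(1+C_0)+\tfrac32\Big)\sum_{w\text{ dyadic}}w\,z(w/16)+\sum_j\pi_jh_j(z_j).$$

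Since $z(\cdot)$ is nonincreasing, $w\,z(w/16)\le32\int_{w/32}^{w/16}z$. So the first sum is at most $32\int_0^1z$. By Lemma 4(a), $z_j\ge z(t_j/4)$, so the second sum is bounded by (5). With (4), we obtain $T(\hat P)\le C\,\Psi(\pi)$.

*Size.* There are $O(1+\log(1/\pi_{\min}))$ windows, and the recursions of Lemma 5 make at most $m$ cuts in all. On each resulting $u$-interval the rates are constant, and Step 4 produces at most $m$ sets. Apart from solving Problem LP, the algorithm needs only sorting, arithmetic and one minimum-cost matching. ∎

### H. Proof of Corollary 1

(a) The first claim is Theorem 1. Realize $P_{\rm cyc}$ using only the coordinate $v$, so that each node is read on an arc of length $k/m$. The arcs of the nodes in the tagged set share a point, so they lie in one arc of length at most $2k/m$. A measure-preserving change of marks maps the strip over this arc to $D\times[0,1)$, with $|D|\le2k/m$. Lemma 2 then gives $\mathbb E\max_{j\in A}R_j(z)\le C_0z$. Now use (1).

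For (b) and (c), we use [5, Theorems 4.1 and 4.3]. For fixed $k$ and $\Lambda$, the latency under $P_{\rm unif}$ is stochastically dominated by the maximum of $k$ independent copies of $Q_j$. It also converges in law to that maximum as $m\to\infty$. Hence its mean converges as well.

(b) Take $z=1/(\mu-\Lambda)$. Then $b_j(z)=1/\mu$ and $h_j(z)=0$, so $T(P_{\rm cyc})\le(1+C_0)z$. As $\Lambda\uparrow\mu$, the variable $Q_j/z$ converges in law to an exponential with mean $\frac12$ [12]. By Fatou's lemma, the expected maximum of $k$ independent copies of $Q_j/z$ has lower limit at least $\frac12\sum_{i\le k}1/i$.

(c) For $\mathbb EX<b\le1/\Lambda$, let $S_j(b)=\max_n(a_{j,n}-nb)$. These variables are independent across nodes. Jensen's inequality and the proof of (a) give, for large $z$,
$$\mathbb E\max_{j\le k}S_j(1/\Lambda)\le T^*(\pi)\le T(P_{\rm cyc})\le C_0z+\mathbb E\max_{j\le k}S_j(b_j(z)).$$
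By the Cramér–Lundberg estimate [12], $\ln\Pr(S_j(b)>x)\sim-\theta(b)x$, where $\theta(b)>0$ solves $\mathbb Ee^{\theta(X-b)}=1$. So $\mathbb E\max_{j\le k}S_j(b)\sim\ln k/\theta(b)$.

Let $k\to\infty$ and then $z\to\infty$, so that $\theta(b_j(z))\to\theta_D$. Neither outer bound depends on $m$. The same estimate gives $Q_j$ the tail exponent $\theta_M$, which proves the claim for $P_{\rm unif}$. ∎

### I. Proof of Corollary 2

Partition $[0,1)$ twice: once among the files, in proportion to their request rates, and once among the sets $A$, with lengths $P(A)$. A request for a file picks a uniform point of that file's interval and reads the corresponding set. The resulting mixture over all files is $P$.

Store one MDS-coded chunk of each file on every node that the file can read. Each of the $s-1$ boundaries between sets lies inside at most one file's interval, and it adds at most $k$ chunks to that file. For the cyclic design in its natural order, each of the $m-1$ boundaries adds at most one chunk. ∎
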